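\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\step}[1]{\smallskip\noindent\textit{#1}}

\begin{document}

\begin{center}
{\LARGE Coercive analytic functions\\[4pt] are not determined by their slope}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} For every $n\ge 9$ we construct two coercive real-analytic functions on $\R^n$ that have the same slope at every point and do not differ by a constant. No such pair exists for $n\le2$, nor among polynomials in any dimension.

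\vspace{0.55cm}

\noindent\textbf{Key words} Metric slope, determination of a function, real-analytic function, first integral, Nash--Moser theorem.

\vspace{0.55cm}

\noindent\textbf{AMS Subject Classification} \ \textit{Primary} 49J52, 37C10; \textit{Secondary} 26E05, 35F20, 58C15, 58E05

\section{Introduction}

The \emph{metric slope} of a function $f$ at a nonisolated point $x$ of a metric space is
\[
|\nabla f|(x)=\limsup_{y\to x}\frac{(f(x)-f(y))^+}{d(x,y)}.
\]
For a differentiable function on $\R^n$ it is the Euclidean norm of the gradient. We are interested in classes of functions for which
\begin{equation}\label{eq:imp}
|\nabla f|=|\nabla g|\quad\Longrightarrow\quad f-g\ \text{is constant}.
\end{equation}
Convex continuous functions that are bounded from below form such a class \cite{BCD,PSV,TZ}. Outside the convex case, Daniilidis and Salas obtained determination at the price of a boundary condition. Call $f:\R^n\to\R$ \emph{coercive} if $f(x)\to+\infty$ as $|x|\to\infty$. In Euclidean space their result gives the following.

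\begin{theorem}[determination with critical values, \cite{DS}]\label{thm:DS}
Let $f,g:\R^n\to\R$ be continuous and coercive, with the same finite slope. If $f-g$ is constant on the set where the slope vanishes, then $f-g$ is constant.
\end{theorem}

The extensions to abstract descent moduli \cite{DMS} and to complete metric spaces \cite{DLS} keep the condition on the critical set.

Two examples in \cite{DS} show how \eqref{eq:imp} can fail for differentiable functions. The pair $\pm\arctan$ is real-analytic but not coercive. The second pair, pieced together from a sine arc and two parabolas, is coercive but not analytic. Each example relies on the property it lacks: the first reverses the direction of descent everywhere, and the second reverses it on an interval and nowhere else. This suggests a question.
\begin{center}
\emph{Does \eqref{eq:imp} hold for functions that are both coercive and real-analytic?}
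\end{center}
We show that it does for $n\le2$, and that it holds for polynomials in every dimension. Our main result, Theorem~\ref{thm:main}, is that it fails for every $n\ge9$. Thus the critical values in Theorem~\ref{thm:DS} are needed even for analytic functions.\smallskip

As observed by Baillon (see \cite[Section~2.1.1]{DMS}), $f=u+v$ and $g=u-v$ have the same slope exactly when
\begin{equation}\label{eq:orth}
\langle\nabla u,\nabla v\rangle=0 .
\end{equation}
So we need a coercive analytic function $u$ whose gradient flow has a nonconstant analytic first integral $v$. There are two difficulties.

The first is topological. No point can attract an open set of descent curves of $u$, since $v$ would be constant on that set. In our example $u$ attains its minimum on a $3$-sphere. The other critical points must make this sphere contractible without identifying different values of $v$. We achieve this with the mapping torus of a null-homotopic map of $S^3$ that preserves an analytic function. The device is inspired by \cite{CF,Mat}.

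The second is that the metric is prescribed. If one may choose the metric, a flow with a Lyapunov function is a gradient flow under mild conditions (see, e.g., \cite{BM}). We show that the Euclidean metric is already flexible enough: away from the critical set, small perturbations of a generic gradient field are conjugate to gradient fields. Here we follow Gromov's method of inverting underdetermined linear operators by differential operators \cite[Section~2.3.8]{Gro}. To reach analytic functions we use Newton's method in complex strips, as in \cite{GJ}, and work modulo powers of an ideal, as in \cite{Tou}.\smallskip

Throughout, \emph{smooth} means $C^\infty$, \emph{analytic} means real-analytic, and \emph{close} refers to the $C^\infty$ topology unless stated otherwise. Besides transversality, Morse theory and the $h$-cobordism theorem \cite{Mil}, the construction uses the following results.

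\begin{itemize}
\item[(A)] \cite[Corollary II.1.3.8, Theorem III.1.1.3]{Ham} Let $Q$ be a compact domain with smooth boundary. Consider a smooth nonlinear differential operator between spaces of vector-valued functions on $Q$ that are flat along $\partial Q$. Suppose that, on an open set, its linearizations have right inverses which are linear differential operators with coefficients depending smoothly on a finite jet of the base point. Then it has a continuous local right inverse at each point of that set.

\item[(B)] A smooth vector field that is formally linearizable at a hyperbolic zero is smoothly linearizable \cite{Chen}. A formally linearizable analytic field with linear part $\operatorname{diag}(\lambda)$ is analytically linearizable if the nonzero numbers $|\alpha\cdot\lambda-\lambda_i|$, $|\alpha|\ge2$, are at least $c|\alpha|^{-\tau}$ for some $c,\tau>0$ \cite{Bru}.

\item[(C)] Analytic manifolds embed analytically in Euclidean spaces, so smooth maps between them have analytic approximations, and Cartan's Theorems A and B hold on them \cite{Car,Gra}. Every smooth linear relation between analytic germs is a smooth combination of analytic relations \cite[Chapter VI]{Mal}.
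\end{itemize}

The \emph{descent flow} of a function $U$ is the flow of $-\nabla U$. A map is \emph{invariant} if it is constant along this flow. We write $\Sp=\R^n\cup\{\infty\}$ and $G=\sum\partial_i\otimes\partial_i$, so that $\nabla U=G\,dU$. In the chart $x'=x/|x|^2$ we have $G=|x'|^4\sum\partial_i'\otimes\partial_i'$, so $G$ is analytic on $\Sp$. Given $U$, we put
\[
X=\nabla U,\qquad G_k=(\mathcal L_X)^kG,\qquad \Gamma_k=(G_k,\dv G_k),
\]
where $\mathcal L_X$ is the Lie derivative. The $\Gamma_k$ are sections of $\mathrm{Sym}^2T\Sp\oplus T\Sp$. Changing the connection that defines the divergence transforms all of them by one bundle automorphism, so the next definition is intrinsic. The integer $m$ in it is fixed, and large enough for Lemmas~\ref{lem:generic} and~\ref{lem:models}.

\begin{definition}[free function]
The \emph{minors} of $U$ are the maximal minors of the matrix with columns $\Gamma_0,\dots,\Gamma_m$. We say that $U$ is \emph{free} at a point if these columns span the fibre there. We say that $U$ has \emph{finite type} at $p$ if the ideal of smooth germs at $p$ generated by its minors contains a power of the maximal ideal. In that case $U$ is free on a punctured neighborhood of $p$.
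\end{definition}

\section{Main results}

We first show that free functions are generic and flexible. We then build a smooth example out of them, and finally make it analytic.

\begin{lemma}[genericity]\label{lem:generic}
If $m$ is large, the $(m+2)$-jets at a point of $\R^n$ that are neither critical nor free form a semialgebraic set of codimension greater than $n$.
\end{lemma}

\noindent\textbf{Proof.} With $H=D^2U$ we have $G_{k+1}=\partial_XG_k-HG_k-G_kH$. Freezing the vector $X\neq0$ in the leading terms, we get for $k\ge2$
\begin{align*}
G_k&=-2\,D^2\partial_X^{k-1}U+(\text{terms in the derivatives of order}\le k),\\
\dv G_k&=-2\,\nabla\Delta\,\partial_X^{k-1}U+(\text{terms in the derivatives of order}\le k+1).
\end{align*}
A nonzero homogeneous operator with constant coefficients is surjective on polynomials. Hence $G_2,\dv G_2,G_4,\dv G_4,\dots$ are surjective affine functions of the derivatives of order $3,4,5,6,\dots$ respectively, the lower ones being fixed. So $(\Gamma_2,\Gamma_4,\dots,\Gamma_{2r})$ is a submersive function of the jet. It remains to note that the $r$-tuples which fail to span a space of dimension $D$ have codimension $r-D+1$.\hfill$\Box$

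\bigskip

By Thom's transversality theorem, a function without critical points can therefore be made free by a small perturbation. The perturbation can be taken to vanish near a closed set on which the function is already free.

\begin{lemma}[key lemma]\label{lem:key}
Let $e$ be a vector field and let $c_0,\dots,c_m$ be functions with $\sum c_k\Gamma_k=(0,-e)$. Then for every function $r$ we have $r\,e=G\,dw+[\zeta,X]$, where
\[
w=\sum_k(-X)^k(c_kr),\qquad \zeta=-\sum_k\sum_{j<k}G_{k-1-j}\,d\big((-X)^j(c_kr)\big).
\]
\end{lemma}

\noindent\textbf{Proof.} By the product rule,
\[
\sum G_k\,d(c_kr)=\dv\Big(r\sum c_kG_k\Big)-r\sum c_k\dv G_k=r\,e.
\]
For any function $c$, Leibniz' rule for $\mathcal L_X$ gives $G_k\,dc=[X,G_{k-1}\,dc]+G_{k-1}\,d(-Xc)$. Apply this $k$ times to the $k$-th term.\hfill$\Box$

\bigskip

For a pair $Y=(u,\Phi)$, with $u$ a function and $\Phi$ a local diffeomorphism into $\Sp$, put
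\[
\D(Y)=(\Phi^*G)\,du .
\]
If $\Phi$ is a diffeomorphism, the equation $\D(Y)=\xi$ says that $\Phi$ carries $\xi$ to the Euclidean gradient of $u\circ\Phi^{-1}$. The minors of $Y$ are defined using $\Phi^*G$ and $u$, and Lemma~\ref{lem:key} holds for these data as well. The linearization of $\D$ satisfies
\begin{equation}\label{eq:lin}
\D'(Y)\big(du(\zeta)+w,\ d\Phi(\zeta)\big)=(\Phi^*G)\,dw+[\zeta,\D(Y)] .
\end{equation}

\begin{proposition}[control of the flow]\label{prop:control}
Let $U$ be free on a compact domain $Q\subset\R^n$ with smooth boundary. Let $E\subset\operatorname{int}Q$ be a compact hypersurface, possibly with boundary, transverse to $\nabla U$. If $\kappa:E\to\R^n$ is close enough to the inclusion, there is a function $U'$ close to $U$, free on $Q$ and equal to $U$ outside $Q$, with the following property. Seen from outside $Q$, the descent flow of $U'$ is that of $U$ with an instantaneous jump from each $e\in E$ to $\kappa(e)$.
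\end{proposition}

If $E$ has a boundary, the jump is understood to be cut off on a slightly larger hypersurface.\smallskip

\noindent\textbf{Proof.} In a thin flow box around $E$, interpolate between the identity and the flow-equivariant extension of $\kappa$, and push $\nabla U$ forward by the resulting diffeomorphism. This gives a field $\nabla U+\eta$ that performs the jump, with $\eta$ small and supported in $\operatorname{int}Q$.

Consider $z\mapsto\D((U,\mathrm{id})+z)-\nabla U$, for small $z$ flat along $\partial Q$. By freeness, for each $e=\partial_i$ the coefficients $c_k$ of Lemma~\ref{lem:key} can be chosen as smooth functions of the jet of $z$. By \eqref{eq:lin}, (A) applies and yields $(u,\Phi)$ close to $(U,\mathrm{id})$, and equal to it outside $Q$, with $\D(u,\Phi)=\nabla U+\eta$. Take $U'=u\circ\Phi^{-1}$.\hfill$\Box$

\bigskip

\begin{proposition}[analytic approximation]\label{prop:analytic}
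Let $Z\subset\Sp$ be compact and $p\notin Z$. Let $U$ be smooth on $\Sp$, analytic near $Z$, of finite type at $p$ and free outside $Z\cup\{p\}$. Let $M$ denote $\Sp$ with a second analytic structure, compatible with the smooth one and standard near $Z$. Assume that $\xi=\nabla U$ is analytic on $M$.

Then $\D(Y)=\xi$ has analytic solutions $Y:M\to\R\times\Sp$ arbitrarily $C^2$-close to $Y_*=(U,\mathrm{id})$, with the same $2$-jet as $Y_*$ wherever $U$ is not free.
\end{proposition}

\noindent\textbf{Proof.} We regard $Y$ as a map into $\R\times\R^{n+1}$, whose second component is then projected radially onto the sphere $\Sp$. Let $\J$ be the coherent ideal sheaf on $M$ that is generated by the minors of $U$ near $Z$, equals a high power of the maximal ideal at $p$, and is trivial elsewhere. It is contained in the smooth ideal generated by the minors of $Y_*$. Choose finitely many global generators $h_i$ of $\J$, and analytic fields $e_j$ spanning $TM$. Put $l=m+4$ and $N=2m+5$.

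The germ of $Y_*$ along $Z$ and its Taylor expansion at $p$ define an analytic map modulo $\J^{N+1}$. By Theorem B it lifts to a global analytic map $Y_0$. A partition of unity then gives
\begin{equation}\label{eq:a}
Y_*=Y_0+\sum_{|\gamma|=N+1}h^\gamma a_{*\gamma}
\end{equation}
with smooth $a_*$. We work with pairs $(z,r)$ such that
\begin{equation}\label{eq:zr}
Y=Y_0+\sum_{|\alpha|=l}h^\alpha z_\alpha,\qquad
\D(Y)-\xi=\sum_{|\beta|=N,\ j}r_{\beta j}\,h^\beta e_j .
\end{equation}
Regrouping \eqref{eq:a} gives such a pair $(z_*,0)$.

\step{Step 1: the Newton map.} The minors of $Y$ are analytic functions on the space of $(m+2)$-jets of $z$, near the graph of the jet of $z_*$. Above the zeros of $\J$, the minors of $Y$, $Y_0$ and $Y_*$ are congruent modulo $\J^{l-m-2}=\J^2$. By Nakayama's lemma, $\J$ lies there in the ideal generated by the minors of $Y$. At the other points of the graph these minors generate the unit ideal. So the inclusion holds on an open neighborhood of the graph. Cramer's rule and Theorem B give analytic functions $c_k^{ij}$ on this neighborhood with
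\[
\sum_kc_k^{ij}\,\Gamma_k=(0,-h_ie_j).
\]

Write each error term in \eqref{eq:zr} as $(r_{\beta j}h^{\beta'})(h_ie_j)$ with $|\beta'|=N-1$, and apply Lemma~\ref{lem:key} and \eqref{eq:lin}. At most $m$ derivatives are taken, and $N-1-m=l$. We obtain
\[
\dot Y=\sum_{|\alpha|=l}h^\alpha A_\alpha(z,r)\quad\text{with}\quad\D'(Y)\dot Y=\xi-\D(Y),
\]
where $A$ is linear in the jet of $r$. By Taylor's formula, $\D(Y+\dot Y)-\xi$ is quadratic in the $1$-jet of $\dot Y$, with analytic coefficients. Since $2(l-1)\ge N$, it has the form $\sum B_{\beta j}(z,r)h^\beta e_j$, where $B$ vanishes to second order in the jet of $r$. Thus
\begin{equation}\label{eq:newton}
(z,r)\mapsto\big(z+A(z,r),\,B(z,r)\big)
\end{equation}
preserves \eqref{eq:zr}. For some $d$, the maps $A$ and $B$ are analytic functions of the $d$-jet of $(z,r)$. They extend holomorphically to a fixed complex neighborhood of the graph of the $d$-jet of $(z_*,0)$.

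\step{Step 2: the starting point.} Replace $a_*$ by a variable $a$ in \eqref{eq:a}. Then $\D(Y)-\xi$ lies locally in $\J^NTM$. By Theorem B it equals $\sum F_{\beta j}(a)h^\beta e_j$, with $F$ analytic in the $1$-jet of $a$. Now $F(a_*)$ is a smooth relation between the fields $h^\beta e_j$. By (C), $F(a_*)=\sum b_{*i}R_i$ with smooth $b_{*i}$ and global analytic relations $R_i$. So every $(a,b)$ close to $(a_*,b_*)$ gives a pair satisfying \eqref{eq:zr}, with $r=F(a)-\sum b_iR_i$.

Embed $M$ analytically in a Euclidean space, and let $M_s$ be the part of a small complexification of $M$ where $|\operatorname{Im}x|<s$. Extend $(a_*,b_*)$ to a compactly supported smooth map, and truncate its Fourier transform to frequencies at most $1/s$. Each derivative of the resulting entire map $(a,b)$ is bounded on $M_s$ uniformly as $s\to0$. On $M$, each derivative of $(a-a_*,b-b_*)$ is $O(s^k)$ for every $k$. Hence each derivative of $r$ is bounded on $M_s$ and is $O(s^k)$ on $M$. Let $\|\cdot\|_s$ be the supremum on $M_s$ of the derivatives of order at most $d$. Taylor's formula gives $\|r\|_s=O(s^{d+1})$. Moreover, on $M_s$ the $d$-jet of $z$ is within $O(s)$ of the graph of that of $z_*$.

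\step{Step 3: convergence.} Iterate \eqref{eq:newton} from this pair, and put $s_k=s(1+2^{-k})/2$. As long as the jets stay in the neighborhood of Step 1, Cauchy's estimates give
\[
\|z_{k+1}-z_k\|_{s_{k+1}}\le C(2^k/s)^d\|r_k\|_{s_k},\qquad
\|r_{k+1}\|_{s_{k+1}}\le C(2^k/s)^d\|r_k\|_{s_k}^2 ,
\]
with $C$ independent of $k$ and $s$. For small $s$, induction yields $\|r_k\|_{s_k}\le2^{-k(d+1)}\|r_0\|_s$, and the increments of $z$ add up to $O(s)$. So the jets do stay in that neighborhood, and the iteration converges on $M_{s/2}$ to an analytic solution. It is congruent to $Y_*$ modulo $\J^l$, which gives the assertion on $2$-jets.\hfill$\Box$

\bigskip

For the construction we take $n=9$. The next three lemmas provide its pieces.

\begin{lemma}[local models]\label{lem:models}
\leavevmode
\begin{enumerate}
\item[(i)] Let $Z\subset\R^9$ be a round $3$-sphere, and let $\lambda\in\R^6$ be $(1,\dots,1)$ or $(-\sqrt2,1,\dots,1)$. Near $Z$ there are an analytic function $U$, free off $Z$, and analytic coordinates $(c,y)\in S^3\times\R^6$ in which $Z=\{y=0\}$ and $\nabla U=\sum\lambda_iy_i\partial_{y_i}$.
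\item[(ii)] Near $\infty$ there is an analytic function that has a nondegenerate maximum at $\infty$ and is free elsewhere.
\item[(iii)] Let $\lambda=(-1,-4,1,4,4^2,\dots,4^6)$. Near $0\in\R^9$ there are a smooth function $U$, of finite type at $0$, and smooth coordinates in which $\nabla U=\sum\lambda_ix_i\partial_i$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} (i) In the standard tubular coordinates take $U=\frac12\sum\lambda_iy_i^2+|y|^4P$, where $P$ is a small polynomial on $\R^9$ of degree at most $m+2$. Off $Z$, the $(m+2)$-jet of $U$ depends submersively on $P$. By Lemma~\ref{lem:generic} and Sard's theorem, $U$ is free off $Z$ for almost every $P$.

We have $\nabla U=\sum\lambda_iy_i\partial_{y_i}+O(|y|^2)$. The numbers $\alpha\cdot\lambda$ and $\alpha\cdot\lambda-\lambda_i$ are nonzero for $|\alpha|\ge2$, so $\nabla U$ is formally linearizable at each point of $Z$. Since $\sqrt2$ is Diophantine, (B) gives local analytic linearizations. The only maps commuting with the linear field have the form $(c,y)\mapsto(k(c),B(c)y)$. So there is exactly one local linearization tangent to the identity along $Z$, and these glue together.

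(ii) Use the same genericity argument for $-|x'|^2+|x'|^4P(x')$.

(iii) Let $P$ be the sum of all the monomials
\[
x_ix_jx_k^{q_{ijk}}\quad(i<j)\qquad\text{and}\qquad x_i^3x_k^{q_{ik}}.
\]
For large $q$ we can choose the exponents in $[q,3q/2]$ so that the numbers $q_{ijk}\lambda_k$, $q_{ik}\lambda_k$ and $0$ are at mutual distance greater than $14\max|\lambda_i|$. The \emph{weight} of a monomial tensor is its eigenvalue under the Lie derivative along $\Lambda=\sum\lambda_ix_i\partial_i$. Our choice ensures that no term of $\nabla P$ has weight zero.

Start with $U=\frac12\sum\lambda_ix_i^2+P$, and substitute
\[
x_i\mapsto x_i+\sum_\beta\frac{\partial_ix^\beta}{\beta\cdot\lambda-2\lambda_i},
\]
where $x^\beta$ runs over the monomials of $P$. This turns $\nabla U$ into $\Lambda+O(|x|^{2q+1})$. We remove the remaining terms degree by degree. Terms of nonzero weight are removed by a change of coordinates. A term $x^\alpha\partial_i$ of weight zero is first cancelled by adding a multiple of $x^\alpha x_i$ to $U$. This is possible because $\nabla(x^\alpha x_i)$ equals $(\alpha_i+1)x^\alpha\partial_i$ plus terms of the nonzero weights $2(\lambda_i-\lambda_j)$, $j\ne i$. Borel's lemma and (B) now give a smooth $U$ and coordinates in which $\nabla U=\Lambda$.

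In these coordinates
\[
G^{ij}=\delta_{ij}-\sum_\beta\Big(\frac1{\beta\cdot\lambda-2\lambda_i}+\frac1{\beta\cdot\lambda-2\lambda_j}\Big)\partial_i\partial_jx^\beta+O(|x|^{2q}).
\]
The coefficients in parentheses are nonzero, and the term indexed by $(\beta,\{i,j\})$ has weight $\beta\cdot\lambda-2\lambda_i-2\lambda_j$. Each $x^\beta$ involves at most three variables, and no $\lambda_i$ is the mean of two others. So the nonzero displayed terms have pairwise distinct weights. Their degrees are less than $2q$, so each is the initial form of a weight component of $G$.

Let $\mathcal N$ be the module generated by all the $\Gamma_k$ over formal power series. To any finite order, a weight component $H$ of $G$ is a real linear combination of the $G_k$. Hence $(H,\dv H)\in\mathcal N$ by Krull's intersection theorem. Grade the pairs so that $(H,\dv H)$ is homogeneous when $H$ is, and let $E_{ij}$ be the symmetric product of $\partial_i$ and $\partial_j$. The initial forms of $\mathcal N$ include
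\[
(E_{ii},0),\qquad\big(x_ix_k^{q_{ik}}E_{ii},\ c_{ik}\,x_k^{q_{ik}}\partial_i\big)\ \ (c_{ik}\neq0),\qquad\big(x_k^{q_{ijk}}E_{ij},\ *\,\big).
\]
The first two kinds give $(0,x_k^{q_{ik}}\partial_i)$ for all $i,k$. So these forms generate a submodule of finite codimension, and $\mathcal N$ has finite codimension too. It is generated by $\Gamma_0,\dots,\Gamma_m$ for large $m$, and then the ideal of minors contains a power of the maximal ideal. Nakayama's lemma transfers this to smooth germs.\hfill$\Box$

\bigskip

\begin{lemma}[connecting lemma]\label{lem:tube}
Let $A$ be $S^1$ or $S^3$, and let $j\in\{0,1\}$. Let $L\subset\R^9$ be a compact finite union of submanifolds of dimension at most $4$, let $U$ be smooth near $L$, and let $e_0,e_1:A\to L$ be disjoint embeddings. Assume that:
\begin{enumerate}
\item[(i)] $U$ is free along $e_i(A)$, $\nabla U$ is nowhere tangent to $e_i(A)$, and $\max U\circ e_0<\min U\circ e_1$;
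\item[(ii)] near $e_0(A)$, the set $L$ consists of the descent curves leaving $e_0(A)$, and near $e_1(A)$, of those arriving at $e_1(A)$;
\item[(iii)] $\sigma_i$ is an invariant submersion from a neighborhood of $e_i(A)$ to $A\times\R^j$, with $\sigma_i\circ e_i=(\mathrm{id},0)$.
\end{enumerate}
Then there is an embedded cylinder $C$ from $e_1(A)$ to $e_0(A)$, meeting $L$ only at its ends, and an extension of the germ of $U$ along $L$ to a neighborhood of $L\cup C$, such that $C$ consists of descent curves, $U$ is free along $C$, and $\sigma_0,\sigma_1$ extend to one invariant map near $C$.
\end{lemma}

\noindent\textbf{Proof.} Choose Euclidean coordinates $(x,t)\in\R^8\times\R$ such that the box $\{|x|\le2,\ |t|\le5\}$ misses $L$. View $A$ as a unit sphere in $\R^4\times0\subset\R^8$, with standard tubular coordinates $x=(a,y)$.

\step{Step 1: matching on the cylinder.} Since $4+4<9$, there is an embedded cylinder $C$ from $e_1(A)$ to $e_0(A)$ that prolongs the descent curves at both ends, otherwise avoids $L$, and crosses the box downwards along $A\times[-5,5]$. Choose a function on $C$ without critical points that equals $U$ near the ends and is an increasing affine function of $t$ in the box. To simplify notation we write the latter as $t$. Its gradient lines in $C$ define a diffeomorphism from $e_1(A)$ to $e_0(A)$.

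We can change this diffeomorphism at will. Given a diffeomorphism $k$ of $A$, replace $A\times[3,5]$ by $\{(\gamma_t(a),t)\}$, where $\gamma_t(a)$ runs first through $(a\cos\theta,a\sin\theta)$ and then through $(k(a)\sin\theta,a\cos\theta)$, for $0\le\theta\le\pi/2$, and is stationary near the junctions. As $|a|=|k(a)|=1$, we have $\partial_t\gamma\perp\partial_a\gamma$. So the curves $t\mapsto(\gamma_t(a),t)$ are the gradient lines of $t$. Choose $k$ so that $e_1(a)$ is joined to $e_0(a)$ for every $a$.

Extend $U$ to a neighborhood of $C$ with zero normal derivative, keeping it unchanged near $L$ and equal to $t$ on the part $|t|\le3$ of the box. Then $C$ consists of descent curves. Transport $\sigma_1$ and $\sigma_0$ by the flow to germs $s_+$ and $s_-$ on the levels $t=3$ and $t=-3$. After composing both with one diffeomorphism of $A$, we have $s_\pm(a,0)=(a,0)$.

\step{Step 2: matching a derivative, if $j=1$.} Let $\ell_\pm(a)\ne0$ be the $y$-gradient at $y=0$ of the last component of $s_\pm$. For dimensional reasons there is a homotopy $\ell(a,t)$, $2\le t\le3$, from $\ell_-$ to $\ell_+$ through nonzero vectors, stationary near its ends. The symmetric matrix
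\[
S=-\frac{\ell_t\ell^{T}+\ell\,\ell_t^{T}}{|\ell|^2}+\frac{\langle\ell,\ell_t\rangle}{|\ell|^4}\,\ell\,\ell^{T}
\]
satisfies $S\ell=-\ell_t$. For $2\le t\le3$ take $U=t+\frac12\langle Sy,y\rangle$. The linearized gradient lines obey $dy/dt=Sy$, so they preserve $\langle\ell,y\rangle$. Thus the germs transported to the levels $t=\pm2$, still denoted by $s_\pm$, have the same gradient $\ell(a)$.

\step{Step 3: rescaling.} On $1\le|t|\le2$, let $\rho>0$ equal $1$ near $|t|=1$ and $\varepsilon$ near $|t|=2$. There we take $U=W(t,|y|^2)$, where $W(t,s)$ solves $2W_s=(\rho'/\rho)W_t$ and $W(t,0)=t$. Then $U=t$ where $\rho$ is constant, and the gradient lines are $a=a_0$, $y=\rho(t)y_0$. So the germs on the levels $t=\pm1$ are $s_\pm(a,\varepsilon y)$.

Divide their $\R^j$-components by $\varepsilon$. As $\varepsilon\to0$, both maps converge smoothly on $|y|\le1/2$ to the same submersion, namely $a$ or $(a,\langle\ell(a),y\rangle)$. The implicit function theorem gives maps $\kappa_\varepsilon$ on $|y|\le1/3$, fixing $A$ and converging to the identity, such that the upper germ is the lower one composed with $\kappa_\varepsilon$.

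\step{Step 4: exact matching.} Let $E=\{|y|\le1/4,\ t=1/2\}$, and let $Q$ be a compact domain around $E$ in the part $0<t<1$ of the box. For $|t|\le1$ take $U=t+b(x,t)$, where $b$ is small, odd in $t$, compactly supported in $\{|x|<2,\ 0<|t|<1\}$, and such that $U$ is free on $Q$. These choices do not depend on $\varepsilon$. The reflection $t\mapsto-t$ preserves the gradient lines, so the line through $(x,1)$ passes through $(x,-1)$. For small $\varepsilon$, Proposition~\ref{prop:control} changes $U$ in $Q$ so that, for $x$ near $A$, it passes through $(\kappa_\varepsilon(x),-1)$ instead. Now $\sigma_0$ and $\sigma_1$ match.

Finally, make $U$ free along the cylinder of descent curves by a very small perturbation away from $L\cup Q$. This changes the flow above and below $Q$ very slightly. A second use of Proposition~\ref{prop:control} restores the transition from $e_1(A)$ to $e_0(A)$ and nearby. The descent curves from $e_1(A)$ form the required cylinder.\hfill$\Box$

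\bigskip

\begin{lemma}[folding the sphere]\label{lem:fold}
There are a nonconstant analytic function $v_0$ on $S^3$ and an analytic submersion $\Psi:S^3\times(-1,1)\to S^3$, with values in the open upper hemisphere, such that $v_0(\Psi(c,s))=v_0(c)$. Each $c$ in that hemisphere is joined to $\varphi(c):=\Psi(c,0)$ by a path in a level set of $v_0$.
\end{lemma}

\noindent\textbf{Proof.} We first find a nonconstant polynomial $w$ on $\R^3$ and a polynomial field $\theta$ that satisfies $\theta w=0$ and points strictly inwards along $S^2$.

Put $a=x_1(4x_1^2-1)$. The three vertical lines $\{a=x_2=0\}$ meet $S^2$ transversally in six points. The function $x_1^2-x_2^2$ has six nondegenerate critical points on $S^2$, two at each of the values $-1,0,1$. Compose it with a diffeomorphism of $S^2$ so that these become our six points, with equal values on each line. The result is the restriction to $S^2$ of
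\[
w=q(x_1)+\alpha a^2+\beta ax_2+\gamma x_2^2,
\]
where $q$ is a polynomial with $q'$ divisible by $a$, and $\alpha,\beta,\gamma$ are smooth. Replace $\alpha,\beta,\gamma$ by close polynomials. Then $w|_{S^2}$ keeps the same six nondegenerate critical points and has no others.

Write $(\partial_1w,\partial_2w)^T=B\,(a,x_2)^T$ and $\partial_3w=\mu\,(a,x_2)^T$, with a polynomial matrix $B$ and a polynomial row $\mu$ that vanishes on the three lines. By nondegeneracy, $\det B\ne0$ at the six points. The fields
\[
\theta_0=(-\mu\operatorname{adj}B,\ \det B),\qquad\theta_1=\langle\nabla w,x\rangle\nabla w-|\nabla w|^2x
\]
annihilate $w$. On $S^2$ we have $\langle\theta_1,x\rangle\le0$, with equality only at the six points, where $\langle\theta_0,x\rangle=x_3\det B\neq0$. So $\theta=\theta_1-\langle\theta_0,x\rangle\theta_0$ is as required.

For $\tau>0$ the flow $\psi_\tau$ of $\theta$ maps the closed unit ball into the open one. Let $\sigma(x)=(x,\sqrt{1-|x|^2})$. For $c=(x,x_4)\in S^3$ put
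\[
v_0(c)=w(x),\qquad\Psi(c,s)=\sigma(\psi_{1+s}(x)).
\]
Off the equator, $c\mapsto x$ is a local diffeomorphism. On the equator its differential has image $T_xS^2$, to which $\theta$ is transverse. So $\Psi$ is a submersion. The path is $\sigma(\psi_\tau(x))$, $0\le\tau\le1$.\hfill$\Box$

\bigskip

We can now assemble the example.

\begin{theorem}[failure of analytic determination]\label{thm:main}
For every $n\ge9$ there are coercive real-analytic functions $f,g:\R^n\to\R$ such that
\begin{enumerate}
\item[(i)] $|\nabla f|(x)=|\nabla g|(x)$ for every $x\in\R^n$;
\item[(ii)] $f-g$ is not constant.
\end{enumerate}
Moreover, $f-g$ is bounded and the common critical set is compact.
\end{theorem}

\noindent\textbf{Proof.} It suffices to treat $n=9$, since we may add the squares of further variables to both functions. We build a smooth function $U$ on $\Sp$ with four critical manifolds $Z_0,Z_1,p,\infty$, in this order, together with an invariant function $V$ on $\R^9$.

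After each of the first three stages, $U$ is defined near a compact \emph{core} $K$, the union of the unstable manifolds of its descent flow, and is free off its critical set. The core is asymptotically stable. So it has arbitrarily small compact neighborhoods $\Omega$ whose smooth boundary the descent flow enters transversally, with $\Omega\setminus K\cong\partial\Omega\times[0,\infty)$ \cite{Wil}. Near $K$ there is also a second analytic structure for which $\nabla U$ and $V$ are analytic. Near the critical manifolds it is given by the coordinates of Lemma~\ref{lem:models}.

\step{Stage 0.} Take the model of Lemma~\ref{lem:models}(i) with $\lambda=(1,\dots,1)$. Let $K_0=Z_0$ be its critical sphere, and put $V(c,y)=v_0(c)$.

\step{How a saddle is attached.} Place a saddle model far from $\Omega$ and add a large constant to it. Let $x^-$ and $x^+$ be its coordinates with negative and positive eigenvalues. Nearby descent curves leave through the hypersurface $\{|x^-|=\delta,\ |x^+|\le\delta'\}$. For each component $E$ of it, let $e_1(A)=E\cap\{x^+=0\}$. In the two stages below we specify $V$ on the model, an embedding $e_0:A\to\partial\Omega$, and submersions $\sigma_1$ on $E$ and $\sigma_0$ near $e_0(A)$ in $\partial\Omega$, extended by invariance. These submersions are analytic, for the model coordinates and for the second structure respectively, and $V$ is the same function of $\sigma_0$ and of $\sigma_1$.

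Apply Lemma~\ref{lem:tube} to each component in turn. The set $L$ consists of $K$, the descent curves from the sets $e_0(A)$, the set $\{|x^-|\le\delta,\ x^+=0\}$, and any cylinder already added. The union of all these pieces is the new core, and we keep $U$ only near it. It is asymptotically stable, because nearby descent curves either converge to the saddle or follow the cylinders to $K$.

For large $T$ and small $\delta'$, the time-$T$ map $\tau$ of the descent flow sends $E$ close to $K$, and $\sigma_0\circ\tau=\sigma_1$. So $\tau$ is a smooth section of the analytic submersion $\{(e,x):\sigma_0(x)=\sigma_1(e)\}\to E$. Approximate it by an analytic section $\tau'$: approximate it as a map into the total space, and correct by the inverse of the induced map of the base. By Proposition~\ref{prop:control}, applied just downstream of $E$, we can make the time-$T$ map equal to $\tau'$. Then the model coordinates and the second structure near $K$, both transported by the flow, are analytically compatible, and the two definitions of $V$ agree.

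\step{Stage 1.} Attach the model of Lemma~\ref{lem:models}(i) with $\lambda=(-\sqrt2,1,\dots,1)$ and critical sphere $Z_1$. On it take $V=v_0(c)$ and $\sigma_1=c$. There are two components $E$, both with $A=S^3$ and $j=0$. We have $\partial\Omega_0=S^3\times S^5$. Let $\iota:S^3\to S^5$ be the standard embedding, let $\pi$ be the nearest-point retraction onto $\iota(S^3)\cong S^3$, and pick $y_0\in S^5\setminus\iota(S^3)$.
\begin{itemize}
\item For the first component take $e_0(c)=(c,y_0)$ and $\sigma_0(c,y)=c$.
\item For the second take $e_0(c)=(\varphi(c),\iota(c))$. Near its image, let $\sigma_0(c',y)$ be the $S^3$-component of the point of $\Psi^{-1}(c')$ nearest to $(\pi(y),0)$.
\end{itemize}
The last map is analytic because $\Psi$ is an analytic submersion. It is a left inverse of $e_0$, and $v_0(\sigma_0(c',y))=v_0(c')$ by Lemma~\ref{lem:fold}. So $V=v_0\circ\sigma_0$ in both cases. The new core $K_1$ is the mapping torus of $\varphi$. Since $\varphi$ is null-homotopic, $K_1$ has the homotopy type of a circle.

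\step{Stage 2.} Pick $c$ in the open upper hemisphere such that $b=v_0(c)$ is a regular value of $v_0$. Every descent curve in $\Omega_1$ tends to $Z_0\cup Z_1$, so $b$ is also a regular value of $V$. The two descent curves issuing from $c\in Z_1$ end at $c$ and $\varphi(c)$ in $Z_0$. Together with the path of Lemma~\ref{lem:fold}, they form a loop in $\{V=b\}$ that generates $\pi_1(K_1)$.

We may take $\partial\Omega_1$ analytic for the second structure. Push the loop off $K_1$ inside the hypersurface $\{V=b\}$, by general position, and then along the flow into $\partial\Omega_1$. Approximate it by an analytic embedding $e_0:S^1\to\partial\Omega_1\cap\{V=b\}$. Let $\sigma_0=(\pi',V-b)$, where $\pi'$ is an analytic left inverse of $e_0$.

Attach the model of Lemma~\ref{lem:models}(iii), centered at a point $p$, with $A=S^1$, $j=1$ and
\[
V=b+x_1x_3+x_2x_4,\qquad\sigma_1=\big((x_1,x_2)/\delta,\ V-b\big)\ \text{ on }E.
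\]
This $V$ is invariant because $\lambda_1+\lambda_3=\lambda_2+\lambda_4=0$, and $\sigma_1$ is a submersion. By Morse theory, a neighborhood $\Omega_2$ of the new core $K_2$ has the homotopy type of $K_1$ with a disc attached along the loop. Thus $\Omega_2$ is contractible.

\step{Stage 3.} As $\dim K_2\le4$, the boundary $\partial\Omega_2\simeq\Omega_2\setminus K_2$ is simply connected. By van Kampen's theorem and Alexander duality, the region of $\Sp$ between $\Omega_2$ and a small ball around $\infty$ is a simply connected $h$-cobordism, hence a product. Put the model of Lemma~\ref{lem:models}(ii), plus a large constant, on the ball. Extend $U$ across the product without critical points, and make it free there by Lemma~\ref{lem:generic}.

Now every descent curve in $\R^9$ enters $\Omega_2$. Let $E$ be a small round sphere around $\infty$. As before, Proposition~\ref{prop:control} lets us make the time-$T$ map $E\to\Omega_2$ analytic from the standard structure to the second one. The flow then extends the second structure to all of $\Sp$, so that it is standard near $Z=Z_0\cup Z_1\cup\{\infty\}$ and $\nabla U$ is analytic for it. The flow also extends $V$ to a bounded nonconstant invariant function on $\R^9$, analytic for the second structure.

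\step{Conclusion.} Proposition~\ref{prop:analytic} applies. It gives an analytic diffeomorphism $\Phi:M\to\Sp$ that carries $\nabla U$ to $\nabla\widetilde U$, where $\widetilde U$ is analytic on the standard sphere and $C^2$-close to $U$. All the $G_k$ vanish at $\infty$, so $U$ is not free there. Hence $\Phi(\infty)=\infty$, and $\widetilde U$, like $U$, attains its maximum at $\infty$ only. On $\R^9$ put
\[
u=\frac1{\widetilde U(\infty)-\widetilde U},\qquad v=V\circ\Phi^{-1}.
\]
Both functions are analytic in the usual sense, and they satisfy \eqref{eq:orth}. The function $u$ is coercive, while $v$ is bounded and not constant. Take $f=u+v$ and $g=u-v$. Since $|\nabla f|^2=|\nabla g|^2=|\nabla u|^2+|\nabla v|^2$, the common critical set lies in $\Phi(Z_0\cup Z_1\cup\{p\})$.\hfill$\Box$

\bigskip

Forming the sums $\sum_{i=1}^k(u(x^i)\pm v(x^i))$ over $(\R^9)^k$ gives a statement about the eikonal equation.

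\begin{corollary}
For every $k\ge1$ there is an analytic function $W\ge0$ on $\R^{9k}$, with compact zero set, such that $|\nabla f|^2=W$ has at least $2^k$ coercive analytic solutions, no two of which differ by a constant.
\end{corollary}

\section{Pertinence of the dimension and of the class of functions}

The functions of Theorem~\ref{thm:main} cannot be polynomials. In fact polynomials behave like convex functions: a lower bound is all they need.

\begin{proposition}[polynomials]
Implication \eqref{eq:imp} holds for polynomials on $\R^n$ that are bounded from below.
\end{proposition}

\noindent\textbf{Proof.} We may assume that $f,g\ge0$. Write $f=u+v$ and $g=u-v$, so that $|v|\le u$. Let $x(t)$ be the descent curve of $u$ from a point $x_0$. Then $\int|\nabla u(x(t))|^2dt\le u(x_0)$, whence $|x(t)-x_0|\le\sqrt{t\,u(x_0)}$. So the curve exists for all $t\ge0$, and $(1+|x(t)|)\,|\nabla u(x(t))|\to0$ along a sequence of times tending to infinity. Thus $\lim u(x(t))$ is a critical or asymptotic critical value of $u$. A polynomial has finitely many such values \cite{KOS}; let $c$ be the largest. By \eqref{eq:orth}, $v$ is constant along the curve, so $|v(x_0)|\le c$. A bounded polynomial is constant.\hfill$\Box$

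\bigskip

Some restriction on the dimension is also necessary.

\begin{proposition}[low dimension]
Implication \eqref{eq:imp} holds for coercive analytic functions on $\R$ and on $\R^2$.
\end{proposition}

\noindent\textbf{Proof.} Again write $f=u+v$ and $g=u-v$. On $\R$ we have $u'v'=0$ with $u$ nonconstant, so $v'=0$.

On $\R^2$, suppose that $v$ is not constant. Dividing $\nabla u$ locally by the greatest common divisor of its components gives analytic fields with isolated zeros, well defined up to nonvanishing factors. As the plane is simply connected, they can be oriented coherently; call the resulting direction field $W$. The function $v$ is constant along $W$, and $u$ is constant along the rotated field $W^\perp$. A component of a regular level set of $u$ is a Jordan curve transverse to $W$. So it encloses a zero at which $W$, and hence $W^\perp$, has positive index.

A nonconstant analytic first integral prevents an open set of orbits from tending to one zero or to one cycle. By the classification of isolated zeros of planar analytic fields \cite{DLA}, such a zero is therefore a center or has only hyperbolic sectors. In the second case its index is at most $0$. So our zero is a center of both $W$ and $W^\perp$. But orbits of $W^\perp$ cross a closed orbit of $W$ in one direction only, so they cannot be closed. This is a contradiction.\hfill$\Box$

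\bigskip

\noindent\textit{Final conclusion}. Analyticity and coercivity together do not make the critical values in Theorem~\ref{thm:DS} redundant, although they do in the plane and for polynomials. Our argument leaves the dimensions $3\le n\le8$ undecided. The number $9$ comes from placing four-dimensional cylinders in Lemma~\ref{lem:tube}, and we do not claim that it is optimal.

\end{document}
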